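# COUNTING MODES WITH DIRICHLET PROCESS MIXTURES OF NORMALS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The number of clusters in a Dirichlet process mixture is inconsistent for the number of components, and it has been suggested that groups in the population should instead be read from the modes of the predictive density. We study this suggestion for normal kernels and fixed hyperparameters, counting all modes on the real line, with no threshold or trimming. For the conjugate location-scale mixture, and data from a finite normal mixture with nondegenerate critical points, we prove that the number of modes of the predictive density and the posterior distribution of the number of modes are both consistent. For the location mixture with normal base measure and inverse-gamma variance, we let the true density be any normal location mixture with nondegenerate critical points and regular tails of type $\exp(-|x|^p)$. Both counts are consistent if $p>1$. If $p<1$ both diverge, although the density is estimated at a nearly parametric rate. The case $p=1$ is left open. Finally, with known variance, a compactly supported true mixing distribution and nondegenerate critical points, a base measure with a positive continuous density gives a consistent posterior count if and only if its variance is finite.

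*Key words and phrases:* Dirichlet process, gamma process, mixture models, modal clustering, number of modes, posterior consistency, predictive density.

## 1. Introduction

Mixtures of normal densities with a Dirichlet process (DP) mixing distribution, due to Ferguson (1983) and Lo (1984), are used both to estimate a density and to find groups in the data. The two uses have fared differently in theory. When the true density is a normal mixture, it is estimated at a nearly parametric rate (Ghosal and van der Vaart (2001)). Yet the number of occupied components is inconsistent, even for standard normal data (Miller and Harrison (2013, 2014)). Consistency can be restored in some models by a prior on the concentration parameter (Ascolani, Lijoi, Rebaudo and Zanella (2023)), or by merging and truncating atoms after the analysis (Guha, Ho and Nguyen (2021)). See Ascolani (2026) for recent results on the mixing measure.

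Petrone and Veronese (2010) take another view. They derive mixture priors by smoothing a discrete random distribution with a Feller operator, so that the components are only a device for approximation. In their Section 4.1 they suggest that the groups in the population are to be found in the modes of the predictive density. A related practice goes back to Escobar and West (1995), who report the posterior distribution of the number of modes. If these counts are consistent, the ordinary DP mixture recovers the number of groups, in the modal sense, with no change to the prior and no tuning constant. To our knowledge, neither count has been proved consistent or inconsistent.

Rates of convergence do not answer the question, since an arbitrarily small perturbation of a density can add any number of modes (Donoho (1988)). The difficulty lies in the tails. Kernel estimates (Silverman (1981)) have spurious modes at extreme observations, and their modes are usually counted on a compact interval (Hall and York (2001)). Similarly, consistency results for Bayesian density-based clustering work at a positive level of the density (Buch, Dewaskar and Dunson (2024), Bariletto and Walker (2026)). A DP mixture has infinitely many components arbitrarily far out. To count all its modes one must understand the posterior at the edge of the sample, where the density is about $1/n$, and beyond it.

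We show that the suggestion of Petrone and Veronese is correct for finite normal mixtures with nondegenerate critical points, under the conjugate location-scale prior. For the standard location mixture prior we find where it stops being correct. Among normal location mixtures with nondegenerate critical points and regular tails of type $\exp(-|x|^p)$, both counts are consistent when $p>1$, while for $p<1$ both grow at least like a power of $\log n$.

There are two parts to the paper. Sections 2 and 3 describe the modes under the prior and give the properties of the posterior that we need. Section 4 applies them to inference on the number of modes, and Section 5 lists what remains open. All proofs are in the Appendix: Section A.1 treats the prior, Section A.2 the lemmas of Section 3, Section A.3 consistency, and Section A.4 inconsistency.

## 2. Modes of a Random Mixture

Let $\varphi(x;\theta)$, with $\theta=(z,v)$, be the normal density with mean $z$ and standard deviation $v$. For a finite measure $U$ on $\mathbb R\times(0,\infty)$, put
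$$f_U(x)=\int\varphi(x;\theta)\,dU(\theta).$$
A *mode* is a point of local maximum, and $N(f)\le\infty$ denotes the number of modes of $f$.

We take $U\sim DP(\alpha G)$ and consider three priors. The positive constants $\alpha,a,b,\tau$ are fixed, and centering at zero involves no loss of generality.

**(LS)** *Location-scale mixture.* Under $G$, $v^{-2}\sim \mathrm{Ga}(a,b)$ and $z\mid v\sim \mathrm N(0,\tau^2v^2)$.

**(L)** *Location mixture.* First $\sigma^{-2}\sim\mathrm{Ga}(a,b)$. Given $\sigma$, under $G$ we have $v=\sigma$ and $z\sim \mathrm N(0,\tau^2)$.

**(K)** *Known scale.* Under $G$, $v=\sigma=\sigma_0$ and $z$ has a positive continuous density.

Prior (LS) is that of Escobar and West (1995) with fixed hyperparameters. Prior (L) is the Feller prior with Gaussian random scheme and a gamma prior on the order $k=\sigma^{-2}$. For (L) and (K) we identify $U$ and $G$ with measures on the locations when convenient.

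A count cannot be consistent if the prior makes it infinite, so we begin with the prior.

**Proposition 1.**

(i) *Under (LS), under (L), and under (K) with $\int z^2dG<\infty$, almost surely $xf_U'(x)<0$ for all large $|x|$. Under (L) this holds simultaneously for all $\sigma$ in any given compact subset of $(0,\infty)$.*

(ii) *Under (K) with $\int z^2dG=\infty$, almost surely $N(f_U)=\infty$.*

The tails of $U$ are much lighter than those of $G$ (Doss and Sellke (1982)). The second moment of $G$ decides whether the distant atoms are light enough to be hidden under the Gaussian tails of the central ones.

## 3. Some Properties of the Posterior

The data $X_1,X_2,\ldots$ are i.i.d. with density $f_0$ and law $P_0$. We write $\Pi$ for the prior, $\Pi_n$ and $E_n$ for posterior probability and expectation, and $\hat f_n=E_nf_U$ for the predictive density. "With high probability" (w.h.p.) means with $P_0$-probability tending to one. An event is *typical* if its posterior probability tends to one in $P_0$-probability. The positive constants $c,C$ depend only on $f_0$ and the prior, and may change from line to line. Inequalities are asserted for large $n$.

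### 3.1. Preliminaries on the gamma process

Let $\Gamma\sim\mathrm{Ga}(\alpha,1)$ be independent of $U$, and put $\mu=\Gamma U$. Given $\sigma$, this is a gamma process with shape measure $\alpha G$ (Ferguson (1973)). Its atoms $(w,\theta)$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,dG(\theta)$. Conditioning on $\sigma$ is to be ignored for (LS).

We extend $\Pi_n$ to $\mu$ and to latent variables $\xi_1,\ldots,\xi_n$, by weighting the prior with $\prod_i\varphi(X_i;\xi_i)\mu(d\xi_i)$. Then $U$ has its usual posterior law, and $\Gamma\sim\mathrm{Ga}(\alpha+n,1)$ independently of $U$.

The distinct values $\theta_h=(z_h,v_h)$ of the $\xi_i$ are the *occupied atoms*. They define clusters $h$ of observations, with sizes $s_h$. By conjugacy, given $\sigma$ and the latent variables,
$$\mu=\gamma+\sum_hw_h\delta_{\theta_h},\tag{3.1}$$
where $\gamma$ is a gamma process with shape measure $\alpha G$, $w_h\sim\mathrm{Ga}(s_h,1)$, and all are independent.

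**Lemma 1.**

(i) *Let $O$ be a Borel set with $G(O)<1$, let $\mu'$ be the restriction of $\mu$ to its complement, and put*
$$D(\theta)=\sum_{i=1}^n\frac{\varphi(X_i;\theta)}{f_{\mu'}(X_i)}.$$
*On the event that $D\le2/3$ $G$-almost everywhere on $O$,*
$$\Pi_n(\text{some }\xi_i\in O\mid\sigma,\mu')\le C\,G(O),\qquad E_n(\mu(O)\mid\sigma,\mu')\le C\,G(O).$$

(ii) *For every sample,*
$$E_n\int\prod_{i=1}^n\Big\{1+\frac{\varphi(X_i;\theta)}{f_\mu(X_i)}\Big\}dG(\theta)\le Cn.$$

The function $D$ is a version of the gradient function of nonparametric maximum likelihood (Lindsay (1983)). Part (i) says that a region of small prior mass stays empty if new atoms there would not improve the fit. Part (ii) limits the gain in likelihood that the posterior can leave unused.

### 3.2. Conditions on the true density

Write $\psi=-\log f_0$. We use two conditions.

**(M)** $f_0''(x)\ne0$ whenever $f_0'(x)=0$.

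**(T$_p$)** $c|x|^p\le x\psi'(x)\le C|x|^p$ for all large $|x|$, and $\psi''$ is bounded below.

Throughout the paper, each prior is paired with a class of true densities.

- With (LS), $f_0$ is a finite mixture of normal densities, with arbitrary means and variances.
- With (L), $f_0=\int\varphi(\cdot\,;z,\sigma_0)\,dU_0(z)$ for some $\sigma_0$ and $U_0$, and (T$_p$) holds for some $0<p\le2$.
- With (K), $f_0$ has the same form, with the $\sigma_0$ of the prior and a compactly supported $U_0$.

**Example 1** (Gaussian tails). A finite normal mixture satisfies (T$_2$), since one component dominates in each tail. For a location mixture, let $Z\sim U_0$ be the latent location of an observation $x$. Then
$$\psi'(x)=\frac{x-E(Z\mid x)}{\sigma_0^2},\qquad\psi''(x)=\frac1{\sigma_0^2}-\frac{Var(Z\mid x)}{\sigma_0^4},$$
so (T$_2$) holds whenever $U_0$ has compact support. Thus $p=2$ for (LS) and (K).

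**Example 2** (heavier tails). Let $\sigma_0=1/2$, and let $U_0$ have density proportional to $e^{-Q(z)}$, where $Q(z)=(1+z^2)^{p/2}$ and $0<p<2$. Since $|Q''|\le2$, the law of $Z$ given $x$ is uniformly strongly log-concave, and its mode is asymptotic to $x$. Hence $Var(Z\mid x)$ is bounded and $\psi'(x)=E(Q'(Z)\mid x)\sim px^{p-1}$ as $x\to\infty$. This $f_0$ is symmetric, has one mode, and satisfies (M) and (T$_p$).

### 3.3. Concentration of the posterior

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 2.** *In each of the three cases there are constants $C_0,C_1$ and sets $\mathcal G_n$ of mixing distributions such that $\Pi_n(\mathcal G_n^c)\le n^{-10}$ w.h.p., and the following hold on $\mathcal G_n$.*

(a) *$H^2(f_U,f_0)\le(\log n)^{C_0}/n$.*

(b) *For (L) and (K), $c\le\sigma\le C$. For (LS), $\int_B(1+v^{-4})\,dU\le n^{-10}$, where*
$$B=\{\theta:\ 1+|z|>C_1v\sqrt{\log n}\}.$$

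For (L) and (K) we put $B=\emptyset$. Part (a) is of a familiar kind. The lower bound on $\sigma$ under (L) is less evident, because $f_0$ is an exact location mixture at every scale below $\sigma_0$. Small scales are excluded only because they require many atoms in the tail of $G$.

The next lemma turns (a) into a relative error bound that extends almost to the edge of the sample.

**Lemma 3.** *Let $A=C_0+45$ and $I_n=\{x:nf_0(x)\ge(\log n)^A\}$. If $U\in\mathcal G_n$, and $U'\le U$ is a measure with $H^2(f_{U'},f_0)\le(\log n)^{C_0+1}/n$, then*
$$|f_{U'}^{(j)}(x)-f_0^{(j)}(x)|\le\frac{f_0(x)}{\log n},\qquad x\in I_n,\quad j=0,1,2.$$

## 4. Inference on the Number of Modes

### 4.1. Tails lighter than exponential

**Theorem 1.** *Suppose that $f_0$ satisfies (M), and that either*

- *the prior is (LS) and $f_0$ is a finite normal mixture, or*
- *the prior is (L) and $f_0$ is a normal location mixture satisfying (T$_p$) with $1<p\le2$.*

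*Then*
$$P_0\{N(\hat f_n)=N(f_0)\}\to1,\qquad \Pi_n\{N(f_U)=N(f_0)\}\to1\ \text{ in probability}.$$
*For any $\epsilon>0$, both statements remain true with the further requirement that the critical points correspond one-to-one to those of $f_0$, are of the same type, and lie within $\epsilon$ of them.*

In particular, the partition of the line by the local minima of the predictive density converges to the partition given by $f_0$.

The proof runs as follows. On $I_n$ the conclusion comes from Lemma 3. When $p>1$, the whole sample lies within $o(1)$ of $I_n$. The components that fit the density at the ends of $I_n$ are then forced to account for the extreme observations as well. A component centered outside $I_n$ wastes about half of its mass where there are no data, so by Lemma 1 no such component is occupied. The unoccupied components are a draw from the prior, and Proposition 1 applies to them.

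**Example 1 ctd.** Fix the weights and variances of a finite mixture, and let the means be sufficiently far apart. Within two standard deviations of each mean there is exactly one critical point, a nondegenerate maximum, and elsewhere $f_0''>0$. Thus (M) holds, and counting modes consistently estimates the number of components. Counting clusters does not (Miller and Harrison (2014)).

Heavy-tailed base measures are sometimes chosen for robustness. The next result shows exactly how heavy they may be.

**Theorem 2.** *Let the prior be (K), and let $f_0$ be a location mixture with scale $\sigma_0$ and compactly supported $U_0$, satisfying (M). If $\int z^2dG<\infty$, then $\Pi_n\{N(f_U)=N(f_0)\}\to1$ in probability. Otherwise $\Pi_n\{N(f_U)=\infty\}=1$ for every sample.*

### 4.2. Tails heavier than exponential

**Theorem 3.** *Let the prior be (L), and let $f_0$ be a normal location mixture satisfying (T$_p$) with $0<p<1$. There is $c>0$ such that, with*
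$$m_n=c\,\frac{(\log n)^{1/p-1}}{(\log\log n)^2},$$
*we have $P_0\{N(\hat f_n)\ge m_n\}\to1$ and $\Pi_n\{N(f_U)\ge m_n\}\to1$ in probability.*

The model in Theorem 3 is correctly specified, and the posterior contracts at the nearly parametric rate of Lemma 2.

**Example 2 ctd.** These densities are analytic and unimodal, with moments of all orders. With high probability the predictive density is unimodal if $p>1$, while its number of modes tends to infinity if $p<1$.

**Remark.** (*Origin of the spurious modes.*) The modes found in the proof are not caused by isolated observations. They lie in a region where the number of observations per unit length tends to infinity. Atoms there have very small prior probability, so the posterior covers the region with a few widely separated ones. One might expect the gaps to disappear on averaging over the posterior. We rule this out with the harmonic mean formula for leave-one-out predictive densities (Gelfand and Dey (1994)).

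## 5. Extensions and Final Remarks

We have not treated exactly exponential tails, $p=1$, and we have no upper bound to match Theorem 3. Our hyperparameters $\alpha$ and $\tau$ are fixed. Our true densities are normal mixtures; for other densities the posterior of $\sigma$ can drift to zero, and Lemma 2 would have to be replaced.

Lemma 1 does not use the form of the kernel, so it holds for all the Feller priors of Petrone and Veronese (2010) with a DP mixing distribution. Extending the theorems to those priors requires analogues of Lemmas 2 and 3, and of the extrapolation to the edge of the sample in Section A.3. The modes of a latent distribution, which those authors propose for multiple shrinkage, pose a further problem involving deconvolution.

## Appendix

We use the stick-breaking representation (Sethuraman (1994))
$$U=\sum_jp_j\delta_{(z_j,v_j)},\qquad p_j=V_jr_j,\qquad r_j=\prod_{i<j}(1-V_i).$$
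Here the $V_j$ are i.i.d. $\mathrm{Be}(1,\alpha)$ and, given $\sigma$, the atoms are i.i.d. from $G$. By the strong law, $\log p_j$ and $\log r_j$ are almost surely asymptotic to $-j/\alpha$.

Put $R=(\log n)^{1/p}$, so that $R^2\ge\log n$. Condition (T$_p$) gives $\psi(x)\asymp|x|^p$ for large $|x|$ and, for large $x$,
$$\int_x^\infty f_0\le Cx^{1-p}f_0(x),\qquad\int_x^\infty(t-x)f_0(t)\,dt\le Cx^{2-2p}f_0(x).\tag{A.1}$$
The same holds in the left tail. Also, for every Borel set $F$,
$$\int_Ff_U\le2H^2(f_U,f_0)+2\int_Ff_0.\tag{A.2}$$

### A.1. Proof of Proposition 1

(i) It suffices to consider $x\to+\infty$. Only atoms with $z_j>x$ contribute positively to $f_U'(x)$, and each contributes at most $p_jv_j^{-2}$.

For a location mixture with $\int z^2dG<\infty$, we have $z_j^2=o(j)$ almost surely. Hence, for every $\beta$, $U(x,\infty)\le e^{-\beta x^2}$ for large $x$. The first atom contributes at most $-e^{-Cx^2}$ for large $x$, and so dominates. These bounds are uniform for $\sigma$ in a compact set.

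For (LS), choose $0<t<1$ and $q',q$ with
$$\max(2at,\,2-2t)<q'<q<2a.$$
Since $E|z|^q<\infty$ and $Ev^{-2}<\infty$, we have $|z_j|^q=o(j)$ and $v_j^{-2}=o(j)$. For large $x$, the atoms with $z_j>x$ therefore have $j\ge x^q$, and together contribute at most $\exp(-cx^q)$.

The set $\{-v\le z\le0,\ 2^{it}\le v\le2^{it+1}\}$ has $G$-probability at least $c2^{-2ait}$. By the Borel-Cantelli lemma, for all large $i$ it contains an atom with index at most $2^{iq'}$. For $x\in[2^i,2^{i+1}]$, that atom contributes at most $-\exp(-Cx^{q'}-Cx^{2-2t})$, which dominates.

(ii) We may assume $E(z^+)^2=\infty$. Fix $\beta>0$ with $\beta^2>8\sigma_0^2/\alpha$, and define $q_j$ by $G(q_j,\infty)=1/j$ for $j\ge2$. We claim that
$$\sum_jG(q_j+\beta\sqrt j,\infty)=\infty.$$
Otherwise the terms, being decreasing, are $o(1/j)$. Then $q_{2j}\le q_j+\beta\sqrt j$ for large $j$, so $q_j=O(\sqrt j)$. This gives $\sum_jG(C\sqrt j,\infty)<\infty$, contrary to $E(z^+)^2=\infty$.

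Thus the independent events $F_j=\{z_j>q_j+\beta\sqrt j\}$ occur infinitely often. The event $F_j'=\{\max_{i<j}z_i\le q_j,\ V_j\ge1/2\}$ has probability at least $e^{-1}2^{-\alpha}$, and is independent of $(F_j,F_{j+1},\ldots)$. Decomposing according to the last $F_j$ that occurs in a finite range of indices shows that $\bigcup_{j\ge J}(F_j\cap F_j')$ has probability at least $e^{-1}2^{-\alpha}$, for every $J$. By the Hewitt-Savage law, almost surely infinitely many $j$ satisfy
$$z_j>\max_{i<j}z_i+\beta\sqrt j,\qquad V_j\ge1/2.$$

For these $j$ we have $f_U(z_j)\ge cr_j$. The average of $f_U$ over $[z_j-\beta\sqrt j/2,\,z_j]$ is at most
$$\frac{2r_j}{\beta\sqrt j}+Ce^{-\beta^2j/(8\sigma_0^2)}=o(r_j).$$
So $f_U$ increases at arbitrarily distant points. As it vanishes at infinity, it has infinitely many modes. ∎

### A.2. Proofs of the results in Section 3

**Proof of Lemma 1.** (i) Let $\mu''=\mu-\mu'$. Given $\sigma$, it is independent of $\mu'$ under the prior. Its conditional posterior is therefore its prior law weighted by
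$$W=\prod_i\Big\{1+\frac{f_{\mu''}(X_i)}{f_{\mu'}(X_i)}\Big\},\qquad1\le W\le e^{\int D\,d\mu''}\le e^{2\mu(O)/3}.$$
Under the prior, $\mu(O)\sim\mathrm{Ga}(\varepsilon,1)$ with $\varepsilon=\alpha G(O)$, so $1\le EW\le3^\varepsilon$.

Given $\mu$, the probability that no $\xi_i$ lies in $O$ is $1/W$. Given $(\sigma,\mu')$ it is therefore $1/EW\ge1-\varepsilon\log3$. The conditional mean of $\mu(O)$ is at most $E\{\mu(O)e^{2\mu(O)/3}\}=\varepsilon3^{\varepsilon+1}$.

(ii) The Mecke formula (Last and Penrose (2017, Theorem 4.1)) states that $E\sum_{u\in\eta}F(u,\eta)=\int EF(u,\eta+\delta_u)\,\Lambda(du)$ for a Poisson process $\eta$ with intensity $\Lambda$ and $F\ge0$. By this formula, the posterior mean number of atoms of $\mu$ with weight in $[1,2]$ equals
$$E_n\int\!\!\int_1^2\prod_i\Big\{1+\frac{w\varphi(X_i;\theta)}{f_\mu(X_i)}\Big\}\frac{\alpha e^{-w}}w\,dw\,dG(\theta).$$
That mean number is at most $E_n\Gamma=n+\alpha$, and the product is increasing in $w$. ∎

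**Proof of Lemma 2.** Let $e_n=\log n$ for (LS), and $e_n=R^3\sqrt{\log n}$ for (L) and (K). Steps 1 and 2 follow the method of Ghosal and van der Vaart (2001).

*Step 1: the marginal likelihood.* We first show that
$$\Pi(\|f_U-f_0\|_\infty\le n^{-5})\ge e^{-Ce_n}.\tag{A.3}$$

For (L) and (K), $U_0(|z|>t)\le2P_0(|X|>t)\le n^{-6}$ when $t=CR$. Move this mass to zero, and cut $[-CR,CR]$ into $O(R/\sqrt{\log n})$ intervals of length at most $\sqrt{\log n}$. By Carathéodory's theorem, the measure on each interval can be replaced by one with at most $q$ atoms in its support and the same moments of orders $0,\ldots,q-1$.

The $q$th derivative of the kernel is bounded by $\sqrt{q!}\,\sigma_0^{-q-1}$. By Taylor's formula, the replacement changes the density by at most $C(\sqrt{\log n}/\sigma_0)^q/\sqrt{q!}$. This is at most $n^{-6}$ if $q$ is a large multiple of $\log n$. We obtain an approximating mixture with $m=O(R\sqrt{\log n})$ atoms. For (LS) we use $f_0$ itself, so $m=O(1)$.

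Write the approximating measure in stick-breaking form, with last proportion equal to one. If the first $m$ proportions and atoms of $U$ are within $n^{-7}$ of these values, the two densities differ by at most $Cmn^{-7}$. Each of these requirements has probability at least $n^{-C}$, except that under (L) each location has probability at least $e^{-CR^2}$. This proves (A.3).

Since $\int\sqrt{f_0}<\infty$, w.h.p. $f_0(X_i)\ge n^{-3}$ for all $i$. Then
$$\int\prod_i\frac{f_U(X_i)}{f_0(X_i)}\,d\Pi\ge\tfrac12e^{-Ce_n}.$$
The same integral over a set $F$ has $P_0$-mean $\Pi(F)$. By Markov's inequality there is $C_2$ such that
$$\Pi(F_n)\le e^{-C_2e_n}\quad\text{implies}\quad\Pi_n(F_n)\le n^{-11}\ \text{ w.h.p.}\tag{A.4}$$

*Step 2: part (a).* Let $J=\lceil e_n^2\rceil$. Let $\mathcal S_n$ be the event that $r_{J+1}\le n^{-2}$, and that $|z_j|,v_j,v_j^{-1}\le e^J$ for all $j\le J$. As $-\log r_{J+1}\sim\mathrm{Ga}(J,\alpha)$,
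$$\Pi(\mathcal S_n^c)\le\frac{(2\alpha\log n)^J}{J!}+CJe^{-cJ},$$
so (A.4) applies. Discretizing the $3J$ parameters covers the densities in $\mathcal S_n$ by $e^{CJ^2}$ Hellinger balls of radius $n^{-1/2}$.

We use the following consequence of Ghosal, Ghosh and van der Vaart (2000, Theorem 7.1). Suppose that $n\epsilon_n^2\to\infty$, and that a set of densities is covered by $e^{o(n\epsilon_n^2)}$ Hellinger balls of radius $o(\epsilon_n)$. Then there are tests of $f_0$ with size tending to zero, and with type II error at most $e^{-cn\epsilon_n^2}$ at each member of the set farther than $\epsilon_n$ from $f_0$.

Take $n\epsilon_n^2=J^3$. The argument for (A.4), applied when the test accepts, shows that w.h.p. the event $\mathcal S_n\cap\{H^2>J^3/n\}$ has posterior probability at most $n^{-11}$.

*Step 3: part (b).* For (K) there is nothing to prove. For (LS), both $1/v$ and $z/v$ have sub-Gaussian tails under $G$. Markov's inequality bounds the prior probability that (b) fails by $n^{10}\int_B(1+v^{-4})dG$. This is at most $n^{-C_2}$ if $C_1$ is large, and (A.4) applies.

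For (L), the upper bound on $\sigma$ follows from (a) and $f_U\le1/\sigma$. For the lower bound we localize the trigonometric moment method of Ma, Wu and Yang (2024).

If $\sigma\le\sigma_0/2$, then $f_0$ is a location mixture at scale $\sigma$ with mixing density $u=\mathrm N(0,\sigma_0^2-\sigma^2)*U_0$. Jensen's inequality gives $u\ge cf_0^{4/3}$. Hence there is $\epsilon_0>0$ such that $u\ge n^{-1/16}$ on $[0,3\rho]$, where $\rho=\epsilon_0R$. Fix $\sigma_*\le\min(\sigma_0/2,\epsilon_0/3)$, and put
$$\omega=\frac{4\pi}\rho,\qquad m=\Big\lfloor\frac{\sqrt{\log n}}{4\sigma_*\omega}\Big\rfloor,\qquad\chi(z)=\exp\Big\{-\frac{(z-2\rho)^2\log n}{\rho^2}\Big\}.$$

Suppose that $\mathcal S_n$ and (a) hold, that $\sigma\le\sigma_*$, and that at most $m$ of $z_1,\ldots,z_J$ lie in $[\rho,3\rho]$. Choose $P(z)=\sum_{l=0}^mc_le^{il\omega z}$, with $\sum|c_l|^2=1$, vanishing at those points. We have $\chi\le1/n$ outside $[\rho,3\rho]$, and $\chi\ge n^{-1/16}$ on the period of $P$ centered at $2\rho$. Therefore
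$$\int|P|^2\chi\,dU\le\frac{2(m+1)}n,\qquad\int|P|^2\chi\,u\,dz\ge\frac\rho2n^{-1/8}.\tag{A.5}$$

The characteristic functions of $U$ and $u$ differ at $t$ by at most $\|f_U-f_0\|_1e^{\sigma^2t^2/2}$. Moreover $\chi(z)=Ee^{i\eta(z-2\rho)}$, where $\eta$ is centered normal with variance at most $2/\epsilon_0^2$. The two integrals in (A.5) thus differ by at most
$$(m+1)\|f_U-f_0\|_1\,e^{\sigma^2m^2\omega^2}Ee^{\sigma^2\eta^2}\le2(m+1)n^{1/16}\|f_U-f_0\|_1\le n^{-1/4}.$$
This contradicts (A.5).

So, on $\mathcal S_n$ and (a), the inequality $\sigma\le\sigma_*$ forces more than $m$ of $z_1,\ldots,z_J$ to be at least $\rho$. This has prior probability at most
$$\big(Je^{-\rho^2/(2\tau^2)}\big)^m\le e^{-ce_n/\sigma_*},$$
with $c$ independent of $\sigma_*$. Choose $\sigma_*$ small and apply (A.4). ∎

**Proof of Lemma 3.** Components outside $B$ have $v\ge c/\sqrt{\log n}$. For such a component and $0\le j\le3$,
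$$|\varphi^{(j)}(x;\theta)|\le\begin{cases}(C\log n)^j\varphi(x;\theta)&\text{if }|x-z|\le3v\sqrt{\log n},\\ n^{-4}&\text{otherwise.}\end{cases}\tag{A.6}$$
The same holds for the components of $f_0$. The components in $B$ contribute $O(n^{-10})$ in total.

Put $\Delta=f_{U'}-f_0$ and $F=f_{U'}+f_0+2n^{-3}$. Then $|F'|\le(\log n)^2F$ and $|\Delta'''|\le(\log n)^6F$. With $t=(\log n)^{-8}$, it follows that $F\le2F(x)$ on $[x,x+t]$. Write $H=H(f_{U'},f_0)$. By the Cauchy-Schwarz inequality, the average of $|\Delta|$ on this interval is at most $CH\sqrt{F(x)/t}$.

Taylor's formula and the equivalence of norms on quadratic polynomials give, for $j\le2$,
$$t^j|\Delta^{(j)}(x)|\le C\big\{H\sqrt{F(x)/t}+t^3(\log n)^6F(x)\big\}.$$
On $I_n$ we have $H^2/F\le(\log n)^{-44}$, so $|\Delta^{(j)}|\le CF/(\log n)^2$. The case $j=0$ gives $F\le3f_0$, and the lemma follows. ∎

### A.3. Proofs of Theorems 1 and 2

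Here $p>1$. For large $n$, $I_n=[x_-,x_+]$ is an interval with $|x_\pm|\asymp R$. Put $\lambda=R^{p-1}$ and $\delta=\lambda^{-1/2}$. Then $\lambda$ is a positive power of $\log n$, $\lambda^2\le\log n$, and $|\psi'(x_\pm)|\asymp\lambda$.

By (A.1), the expected number of observations farther than $\delta$ from $I_n$ is at most $C(\log n)^Ae^{-c\sqrt\lambda}\to0$. The expected number with $f_0(X_i)<1/n$ is $O(1/\lambda)$. Hence w.h.p.
$$X_i\in[x_--\delta,\,x_++\delta]\quad\text{and}\quad f_0(X_i)\ge1/n\qquad\text{for all }i.\tag{A.7}$$
We give the arguments for the right tail; the left tail is symmetric.

*Step 1: the interval $I_n$.* Choose $x_0$ such that $|f_0'|\ge f_0$ for $|x|\ge x_0$. For $U\in\mathcal G_n$, Lemma 3 shows that $f_U'$ has the sign of $f_0'$ on $I_n\setminus(-x_0,x_0)$. On $[-x_0,x_0]$ it gives uniform convergence of the first two derivatives. By (M), the critical points of $f_U$ in $I_n$ correspond to those of $f_0$ as stated in Theorem 1.

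Under (LS) and (L), given the clusters and their locations, each precision has a gamma law with shape at most $a+(n+1)/2$ and rate at least $b$. Thus $E_n\int v^{-6}dU\le Cn^3$. This justifies differentiating $\hat f_n$ twice under the expectation. By the Cauchy-Schwarz inequality, it also gives
$$\sup_xE_n\big(|f_U^{(j)}(x)|;\,F\big)=O(n^{-3})\quad\text{if }\Pi_n(F)\le2n^{-10}\text{ and }j\le2.\tag{A.8}$$
So w.h.p. $|\hat f_n^{(j)}-f_0^{(j)}|\le2f_0/\log n$ on $I_n$, and the conclusion on critical points holds for $\hat f_n$ too.

*Step 2: extrapolation to the edge of the sample.* Let
$$O=\{\theta\notin B:\ z\notin I_n\}.$$
Take $U\in\mathcal G_n$, and let $U'$ be its restriction to $O^c$. Components in $O$ have $v\ge c$; under (LS) this is because $|x_\pm|\asymp\sqrt{\log n}$. Each of them therefore puts mass at least $c$ outside $[x_--1,x_++1]$. By (A.2), $U(O)\le C(\log n)^{C_0}/n$. Since $H^2(f_U,f_{U'})\le U(O)$, Lemma 3 applies to $U'$.

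Let $g$ be the part of $f_{U'}$ made of components outside $B$ with $v\ge c_1$, for a small constant $c_1$. For (L) and (K), $g=f_{U'}$. For (LS), a component outside $B$ with $v<c_1$ has $|z|\le x_+/2$ and $x_+-z>3v\sqrt{\log n}$. By (A.6), in all cases $g$ and $f_{U'}$ differ at $x_+$ by $O(n^{-4})$, as do their first two derivatives.

Draw $\theta$ from the components of $g$ in proportion to their contributions to $g(x_+)$. Put $Y=(x_+-z)/v^2\ge0$ and $\lambda_+=\psi'(x_+)$. Lemma 3 and the lower bound on $\psi''$ give
$$EY=-\frac{g'(x_+)}{g(x_+)}=\lambda_++O\Big(\frac\lambda{\log n}\Big),\qquad EY^2=\frac{g''(x_+)}{g(x_+)}+Ev^{-2}\le\lambda_+^2+C.$$
Hence $E(Y-\lambda_+)^2\le C$, and $|Y-\lambda_+|\le\lambda^{1/4}$ with probability $1-o(1)$.

For $0\le t\le\delta$ we have
$$g(x_++t)=g(x_+)\,E\,e^{-tY-t^2/(2v^2)},\qquad -g'(x_++t)\ge g(x_+)\,E\,Ye^{-tY-t^2/(2v^2)},$$
while $f_0(x_++t)\le f_0(x_+)e^{-t\lambda_++Ct^2}$. As $\delta\lambda^{1/4}\to0$, it follows that, uniformly over $\mathcal G_n$,
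$$g\ge(1-o(1))f_0\quad\text{and}\quad g'\le-c\lambda f_0\qquad\text{on }[x_+,x_++\delta].\tag{A.9}$$
Together with Lemma 3 and (A.7), this yields
$$f_{U'}(X_i)\ge(1-o(1))f_0(X_i)\qquad\text{for all }i.\tag{A.10}$$

*Step 3: no occupied atom lies outside $I_n$.* Consider the random measure
$$\mathcal M=\sum_i\frac{\delta_{X_i}}{nf_0(X_i)},$$
whose mean is Lebesgue measure. Divide $I_n$ into $O((\log n)^2)$ cells of equal length, of order $1/\log n$. On each cell $f_0$ varies by a factor $1+o(1)$, and the expected number of observations is at least $c(\log n)^{A-1}$. By Chebyshev's inequality, w.h.p. every cell has $\mathcal M$-measure at most $1+o(1)$ times its length. The two intervals of length $\delta$ adjacent to $I_n$ have $\mathcal M$-measure tending to zero in probability.

If $z\notin I_n$ and $v\ge c$, then $\varphi(\cdot\,;\theta)$ is bounded by $C$, is monotone on $I_n$, and has integral at most $1/2$ there. Hence w.h.p.
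$$\int\varphi(x;\theta)\,d\mathcal M(x)\le\tfrac12+o(1),$$
uniformly over such $\theta$.

Let $\mathcal G_n'=\mathcal G_n\cap\{\Gamma\ge0.9n\}$. Its complement has posterior probability at most $2n^{-10}$ w.h.p. By (A.10), w.h.p. $\mathcal G_n'$ is contained in the event of Lemma 1(i), which depends only on $(\sigma,\mu')$. Since $G(O)\to0$, w.h.p.
$$\Pi_n(\text{some }\xi_i\in O)=o(1),\qquad E_n(U(O);\mathcal G_n')=o(1/n).\tag{A.11}$$

Typically $\mu(B)\le2n^{-9}$. Given that $B$ contains an occupied atom, this inequality has probability at most $2n^{-9}$, by (3.1). So typically $B$ contains no occupied atom either, and all occupied atoms have $z_h\in I_n$.

*Step 4: the random density outside $I_n$.* By (3.1),
$$\Gamma f_U=f_\gamma+\sum_hw_h\varphi(\cdot\,;\theta_h).$$
Typically the sum has negative derivative on $(x_+,\infty)$, by Step 3. The measure $\gamma$ is a multiple of a prior draw. Under (L) its weights and locations are independent of $\sigma$, and typically $c\le\sigma\le C$. Since $x_+\to\infty$, Proposition 1(i) shows that typically $f_\gamma'<0$ on $(x_+,\infty)$. With Step 1, this proves the statements about $f_U$ in Theorem 1.

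The arguments for $f_U$ apply without change to (K) when $\int z^2dG<\infty$. When $\int z^2dG=\infty$, Proposition 1(ii) transfers to the posterior, which is absolutely continuous with respect to the prior. This proves Theorem 2.

*Step 5: the predictive density outside $I_n$.* Under (LS) and (L), given $\sigma$ and the partition into clusters, the predictive density is a mixture of Student or normal densities. Their centers are zero and the cluster means shrunk toward zero. Hence $\hat f_n'(x)<0$ for $x>\max(0,\max_iX_i)$.

It remains to consider $x_+\le x\le\max_iX_i$. Components outside $O\cup B$ have $z\le x$, so they contribute nonpositively to $f_U'(x)$. On $\mathcal G_n'$, (A.7) and (A.9) give
$$f_U'(x)\le g'(x)+CU(O)+O(n^{-10})\le-\frac{c\lambda}n+CU(O).$$
By (A.8) and (A.11), w.h.p. $\hat f_n'(x)\le\{-c\lambda+o(1)\}/n<0$ for all these $x$. This completes the proof of Theorem 1. ∎

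### A.4. Proof of Theorem 3

Here $p<1$, so $\log n=o(R)$ and $\psi'$ is bounded. Put
$$\ell=\log R,\qquad S=R^{1-p},\qquad\nu=R^2/\ell^5.$$
Let $y$ be the point in the right tail where $nf_0(y)=\nu$. Then $y\asymp R$, and $nf_0\asymp\nu$ on $[y-2S,y+2S]$.

Let $\mathcal Z=[y,y+S]$, and mark in it $m=\lfloor S/\ell^2\rfloor$ consecutive *blocks* of length $\ell^2$. We show that both counts are at least $m/3$, using the following observation.

(∗) Suppose that a continuous function exceeds a given level somewhere in every block, and is at most that level somewhere in all but $o(m)$ blocks. Then it has at least $m/3$ modes.

Indeed, take every second block of the latter kind. Two consecutive chosen blocks have a full block between them, so there is a local maximum between their low points.

By Chebyshev's inequality, w.h.p. every unit interval $[y+j,y+j+1)$ meeting $\mathcal Z$ contains between $c\nu$ and $C\nu$ observations. By (A.1) and Markov's inequality, w.h.p.
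$$\sum_i(X_i-y+2S)^+\le\nu S^2\ell.\tag{A.12}$$

Typically $U\in\mathcal G_n$ and $n/2\le\Gamma\le2n$. Since $U[z,\infty)\le2\int_z^\infty f_U$, (A.2) then gives
$$\mu[y-S,\infty)\le R^C,\qquad\mu[z,\infty)\le R^Ce^{C(y-z)}\quad(z\le y).$$
By the second bound, atoms to the left of $y-S$ contribute at most $e^{-cS^2}$ to $f_\mu$ on $\mathcal Z$. Thus, for $x\in\mathcal Z$ and $d\le S$,
$$\int_{|z-x|\ge d}\varphi(x;z,\sigma)\,d\mu(z)\le R^Ce^{-cd^2}.\tag{A.13}$$
Finally, $G[y-S,\infty)\le e^{-cR^2}$, so by Markov's inequality typically
$$\gamma[y-S,\infty)\le e^{-\ell^4}.\tag{A.14}$$

*Step 1: every block contains an occupied atom.* By Lemma 1(ii), typically
$$\int\prod_i\Big\{1+\frac{\varphi(X_i;z,\sigma)}{f_\mu(X_i)}\Big\}dG(z)\le n^2.\tag{A.15}$$
Suppose that some block has no occupied atom. By (A.13) and (A.14), $f_\mu\le e^{-c_2\ell^4}$ on its middle half, for a constant $c_2>0$. If $z$ and $X_i$ are within $c_3\ell^2$ of its center, with $c_3$ small, then $\varphi(X_i;z,\sigma)\ge e^{-c_2\ell^4/2}$. There are at least $c\nu\ell^2$ such observations, and these values of $z$ have $G$-probability at least $e^{-CR^2}$. The left side of (A.15) is then at least
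$$\exp(c\nu\ell^6-CR^2)=\exp(cR^2\ell-CR^2),$$
a contradiction.

*Step 2: the occupied atoms are sparse.* Call a cluster *local* if $z_h\in[y-S,y+2S]$. Let $\kappa=\sigma^2/\tau^2$. Given $\sigma$ and the partition, normal conjugacy gives
$$\sum_{i\in h}(X_i-z_h)=\kappa z_h-\sigma\sqrt{s_h+\kappa}\;\zeta_h,\tag{A.16}$$
where the $\zeta_h$ are standard normal. Typically $|\zeta_h|\le2\sqrt{\log n}$ for all $h$.

The last term in (A.16) is then at most $s_h+\kappa+\sigma^2\log n$ in absolute value. For a local cluster $z_h\ge1+\tau^2\log n$, so the sum in (A.16) is at least $-s_h$. Hence
$$(S-1)s_h\le\sum_{i\in h}(X_i-y+2S),$$
and (A.12) gives
$$\sum_{h\text{ local}}s_h\le2\nu S\ell.\tag{A.17}$$

We next show that, for a small constant $c_4$, typically
$$s_h(z_h-z_{h'})^2>c_4R^2\qquad\text{for all distinct local }h,h'.\tag{A.18}$$
We compare partitions that differ by one merge, as do Miller and Harrison (2014). Given $\sigma\in[c,C]$, the posterior of the partition and the locations is proportional to
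$$\prod_h\Big\{\alpha\,(s_h-1)!\,dG(z_h)\prod_{i\in h}\varphi(X_i;z_h,\sigma)\Big\}.$$
Suppose that $(h,h')$ violates (A.18) and that $|\zeta_h|\le2\sqrt{\log n}$. Merge $h$ into $h'$, keeping the location $z_{h'}$. With $d=z_h-z_{h'}$, the log likelihood decreases by
$$\frac1{2\sigma^2}\Big\{s_hd^2+2d\sum_{i\in h}(X_i-z_h)\Big\}\le Cc_4R^2+o(R^2).$$
Here we used (A.16), $|d|\le3S=o(R)$ and $|d|\sqrt{s_h}\le\sqrt{c_4}R$.

Conversely, a merged configuration has at most $n$ clusters that can be split. For a cluster of size $s$, the sum over all splits of the ratio of the factorial terms is
$$\sum_{j=1}^{s-1}\binom sj\frac{(j-1)!\,(s-j-1)!}{(s-1)!}=\sum_{j=1}^{s-1}\frac s{j(s-j)}\le2(1+\log n).$$
Integrating over the new location gives a factor at most $\alpha G[y-S,\infty)\le e^{-cR^2}$. The posterior mean number of such pairs is therefore at most
$$Cn\log n\,\exp\{Cc_4R^2+o(R^2)-cR^2\},$$
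which tends to zero if $c_4$ is small. This proves (A.18).

Let there be $q+1$ local clusters, with successive gaps $d_1,\ldots,d_q$ between their locations. The gaps sum to at most $3S$. By (A.17), (A.18) and convexity,
$$2\nu S\ell\ge c_4R^2\sum_jd_j^{-2}\ge\frac{c_4R^2q^3}{9S^2}.$$
Thus $q\le CS\ell^{-4/3}$. The part of $\mathcal Z$ within distance $\ell$ of an occupied atom consequently has length $o(S)$, and contains $o(\nu S)$ observations. On the rest of $\mathcal Z$, (A.13) and (A.14) give
$$f_\mu\le R^{-3},\qquad\text{and hence}\qquad nf_U\le2R^{-3}.\tag{A.19}$$

*Step 3: the random density.* Choose the leftmost occupied atom in each block. By (3.1), all the chosen atoms have weight at least $R^{-2}$, except with conditional probability at most $mR^{-2}\to0$. So typically $f_\mu\ge cR^{-2}$ somewhere in every block. By (A.19) and (∗), typically $N(f_U)\ge m/3$.

*Step 4: the predictive density.* By Step 1 and (3.1), w.h.p. every block has posterior mean $U$-mass at least $1/(2n)$. An atom in a block puts at least a third of its kernel mass in that block. Hence w.h.p.
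$$n\hat f_n\ge c\ell^{-2}\quad\text{somewhere in every block.}\tag{A.20}$$

Steps 1 and 2 remain valid, with the same $\mathcal Z$, for a sample of size $n+1$. Let $\hat f_{-i}$ be the predictive density based on this sample with $X_i$ removed. Bayes' formula gives
$$\frac1{\hat f_{-i}(X_i)}=E_{n+1}\frac1{f_U(X_i)}.$$
Thus $n\hat f_{-i}(X_i)\le4R^{-3}$ whenever $\Pi_{n+1}\{nf_U(X_i)\le2R^{-3}\}\ge1/2$.

Let $M_n$ be the number of observations in $\mathcal Z$, and let $Y_n$ be the fraction of them for which $n\hat f_{-i}(X_i)>4R^{-3}$. By the preceding implication, $Y_n$ is at most twice the posterior mean fraction of them for which $nf_U(X_i)>2R^{-3}$. By (A.19), $Y_n\to0$ in probability. Since $0\le Y_n\le1$ and $M_n/EM_n\to1$ in $L^2$, we get $E(M_nY_n)=o(\nu S)$.

The observations are i.i.d., so
$$E(M_nY_n)=(n+1)\,E\int_{\mathcal Z}\mathbf 1\{n\hat f_n(x)>4R^{-3}\}\,f_0(x)\,dx.$$
As $nf_0\asymp\nu$ on $\mathcal Z$, w.h.p. the set $\{x\in\mathcal Z:n\hat f_n(x)>4R^{-3}\}$ has length $o(S)$. By (A.20) and (∗), $N(\hat f_n)\ge m/3$ w.h.p. Since $m\asymp(\log n)^{1/p-1}/(\log\log n)^2$, the theorem follows. ∎
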